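# The Valley in "Double Ascent": A Model-Free Collapse of the Sharpe Ratio at the Interpolation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** As assets are added, the out-of-sample Sharpe ratio of an estimated mean-variance portfolio can rise twice, with a valley where the number of assets $N$ meets the sample size $T$. Existing derivations of this valley rely on Gaussian or random-matrix models of returns. We ask whether any market escapes it. For returns that are i.i.d. over time and in general position, with arbitrary dependence across assets, escape requires the tangency portfolio to have diverging kurtosis. If, in addition, no portfolio return has a near-atom away from zero, the Sharpe ratio of the pseudoinverse portfolio vanishes whenever $N/T\to1$, from either side. We also find how fast a portfolio that fits the sample exactly can recover past the threshold. Even when chosen with knowledge of the true distribution, it earns at most a fraction of order $(N/T-1)^{1/4}$ of the theoretical Sharpe ratio. This exponent is attained, so the familiar square-root law depends on the model although the valley does not.

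**Keywords:** Double Descent, Inductive Bias, Mean-Variance Portfolio Optimization, Pseudoinverse, Sharpe Ratio, Tail Risk

## 1 Introduction

Large statistical models often predict worst when they have just enough parameters to fit their training data (Belkin et al., 2019; Hastie et al., 2022). Lu, Yang and Zhang (2024) find the counterpart of this "double descent" in portfolio choice. As the number of assets $N$ grows, the out-of-sample Sharpe ratio of the pseudoinverse Markowitz portfolio rises, falls near the sample size $T$, and rises again.

In their theory both ascents depend on the market, the first on the gain from new assets and the second on factor strength. The valley is different. Their limiting Sharpe ratio vanishes like $|1-N/T|^{1/2}$ for every choice of parameters. However, their returns are built from one factor and independent shocks, whereas real markets have common volatility, joint crashes and nonlinear payoffs. This paper asks whether the valley belongs to the model or to every market.

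Distribution-free results for regression do not settle the question, for three reasons. First, they rely on noise in the response given the regressors. The Markowitz portfolio regresses the constant 1 on returns (Britten-Jones, 1999), so there is no such noise. Second, they concern squared loss, while the Sharpe ratio ignores scale. A heavily levered tangency portfolio has an enormous loss and a perfect Sharpe ratio, so we must show that the *direction* of the estimate becomes worthless. Third, for $N\ge T$ the pseudoinverse portfolio is not a solution of that regression.

We show that the valley is universal. At $N=T-1$, the expected Sharpe ratio is at most $6(1+\kappa^{1/4})T^{-1/8}$ times the theoretical one, where $\kappa$ is the kurtosis of the tangency portfolio. No model of the cross-section is needed. Under a mild non-atomicity condition, the valley has width proportional to $T$ on both sides of the threshold. It then traps every portfolio whose in-sample Sharpe ratio diverges.

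We also determine how much inductive bias can achieve just past the threshold. The best in-sample riskless portfolio earns at most a fraction of order $\{\kappa(N-T+1)/T\}^{1/4}$ of the theoretical Sharpe ratio. In some markets the minimum-norm portfolio earns that much.

### 1.1 Contribution and Literature Review

We contribute to the study of estimation risk in large portfolios. Exact and asymptotic formulas are known for Gaussian returns (Kan and Zhou, 2007), elliptical returns (El Karoui, 2010) and other random-matrix models (Bai et al., 2009; Bodnar and Parolya, 2024; Didisheim et al., 2024; Meng et al., 2024). The closest papers are Lu et al. (2024) and Chang et al. (2026). The latter study zero-variance portfolios in a factor model with Gaussian errors. All of these results are more precise than ours within their models. Our bounds need no independent components, symmetry or concentration of quadratic forms.

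In regression, Muthukumar et al. (2020) bound the error of all interpolators under conditions on the features. Mourtada (2022) and Holzmüller (2021) prove distribution-free lower bounds on the error caused by label noise. We borrow from this work the aim of assuming little beyond general position, and the leave-one-out algebra.

Our main tool is the antisymmetry of determinants. Its basic form is the Pauli bound for antisymmetric functions (Coleman, 1963), and a related count for oriented simplices appears in Leader and Tan (2010). Wagner and Welzl (2001) and Leroux (2023) obtain distribution-free results on the *signs* of linear dependencies among random points. A Sharpe ratio depends on magnitudes, and passing from signs to magnitudes is our main technical step.

### 1.2 Organization

Section 2 defines the estimators and metrics. Section 3 states the results, Section 4 explains them, and Section 5 concludes. The supplementary material contains all proofs.

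## 2 Problem Setup

### 2.1 Portfolio optimization model

Excess returns $r\in\mathbb R^N$ have mean $\mu\neq0$ and covariance matrix $\Sigma\succ0$. The tangency portfolio is proportional to $\Sigma^{-1}\mu$. Following Lu et al. (2024), we call its Sharpe ratio $\sqrt\theta$ the clairvoyant Sharpe ratio. We write $g$ for its standardized return and $\kappa$ for its kurtosis:
$$\theta=\mu^\top\Sigma^{-1}\mu,\qquad g(r)=\frac{\mu^\top\Sigma^{-1}(r-\mu)}{\sqrt\theta},\qquad \kappa=\mathbb E\,g^4 .$$

### 2.2 Estimation strategy

The investor observes a $T\times N$ matrix $R$ with rows $r_1,\dots,r_T$, where $T\ge2$. Let $\hat\mu$ and $\hat\Sigma$ be the sample mean and covariance matrix, both with divisor $T$. Let $\mathbf 1$ be the vector of ones.

**Definition 1.** The *pseudoinverse portfolio* is $\hat\omega_+=\hat\Sigma^+\hat\mu$. An *interpolating portfolio* is a nonzero element of $\ker\hat\Sigma$. For $N\ge T$, the *minimum-norm interpolator* $\hat\omega_0$ is the shortest solution of $R\omega=\mathbf 1$.

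We omit the positive scale factor used by Lu et al. (2024), since it does not affect Sharpe ratios. For $N<T$, $\hat\omega_+$ is the usual plug-in portfolio.

Section 4.2 of that paper identifies $\hat\omega_+$ with $\hat\omega_0$. The two are in fact orthogonal, because one lies in the range of $\hat\Sigma$ and the other in its kernel. Chang et al. (2026) make the corresponding observation for minimum-variance portfolios. We therefore treat both estimators.

### 2.3 Performance evaluation metrics

**Definition 2.** The out-of-sample and in-sample Sharpe ratios of a portfolio $\omega$ are
$$SR(\omega)=\frac{\omega^\top\mu}{\sqrt{\omega^\top\Sigma\omega}},\qquad \widehat{SR}(\omega)=\frac{\omega^\top\hat\mu}{\sqrt{\omega^\top\hat\Sigma\omega}}\in[-\infty,\infty],$$
with the convention $0/0=0$. We write $\hat\theta_s=\hat\mu^\top\hat\Sigma^+\hat\mu=\widehat{SR}(\hat\omega_+)^2$.

Every portfolio satisfies $SR(\omega)^2\le\theta$.

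## 3 Theoretical Results

We study the floor of the valley, then its width, and finally the recovery beyond it. In asymptotic statements, $N$ and the whole return distribution may change with $T$.

### 3.1 Scenario 1: the floor of the valley

#### 3.1.1 Assumptions

**Assumption 1 (General Position).** The vectors $r_t$ are i.i.d. copies of $r$, have finite second moments, and give probability zero to every affine hyperplane.

Any return distribution with a density is in general position.

**Assumption 2 (Tangency Kurtosis).** $\kappa$ is bounded by a constant that does not depend on $T$.

This restricts a single portfolio. Individual assets may have infinite fourth moments.

#### 3.1.2 A finite-sample bound

**Theorem 1 (Floor).** *Let Assumptions 1 and 2 hold, let $N<T$, and put $d=T-N+1$. Then*
$$\mathbb E\,\big|SR(\hat\omega_+)\big|\le 3\,(1+\kappa^{1/4})\;d\;T^{-1/(4d)}\sqrt\theta .$$

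In particular, $SR(\hat\omega_+)/\sqrt\theta\to0$ in probability whenever $2\le d\le \log T/(5\log\log T)$. Suppose assets are added in any order chosen independently of the sample. For large $T$, the Sharpe ratio curve must then pass close to zero, however strong the factors are.

**Remark 1.** Some tail condition is necessary. For every $N<T$ there is a market with $\kappa\le 2T+3$ in which $SR(\hat\omega_+)\ge0.99\sqrt\theta$ with probability at least $0.49$; see Section A.5. Theorem 1 shows that escaping the valley at $N=T-1$ requires $\kappa$ to be at least of order $\sqrt T$.

### 3.2 Scenario 2: both sides of the threshold

#### 3.2.1 Assumptions

**Assumption 3 (No Near-Atoms).** There is a function $\eta$, not depending on $T$, such that $\eta(\delta)\to0$ as $\delta\downarrow0$ and
$$\mathbb P\big(|\omega^\top r-1|\le\delta\big)\le\eta(\delta)\qquad\text{for all }\omega\in\mathbb R^N .$$

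Since $\omega$ can be rescaled, this says that no portfolio return piles up at a nonzero value. Returns may still pile up near zero, as the payoffs of out-of-the-money options do.

Assumption 3 holds if $r=\sigma\tilde r$, where $\tilde r$ is arbitrary and $\sigma>0$ is an independent volatility shock whose logarithm has density at most $K$. One can take $\eta(\delta)=K\log\frac{1+\delta}{1-\delta}$ for $\delta<1$.

All three assumptions also hold in the models of Lu et al. (2024) when the shocks have densities bounded by $K$. Assumption 2 follows from additivity of fourth cumulants. For Assumption 3, any unit-norm linear combination of such independent shocks has density at most $\sqrt2K$ (Rudelson and Vershynin, 2015). This handles portfolios whose volatility is not small. Chebyshev's inequality handles the rest, because $\theta$ is bounded in those models.

#### 3.2.2 Asymptotic results

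**Theorem 2 (Valley).** *Under Assumptions 1–3, if $T\to\infty$ and $N/T\to1$, then $SR(\hat\omega_+)/\sqrt\theta\to0$ in probability.*

The sequence of markets is arbitrary, so the valley has proportional width. For each $\varepsilon>0$ there is a $c>0$ such that $\mathbb E\,SR(\hat\omega_+)^2\le\varepsilon\theta$ whenever $|N/T-1|\le c$ and $T\ge1/c$. The constant $c$ depends only on $\varepsilon$, $\eta$ and the bound on $\kappa$. The theorem includes the case $N=T$, which Lu et al. (2024) exclude.

Theorem 2 combines the next two results. The first applies to any method of choosing a portfolio.

**Theorem 3 (In-sample success implies out-of-sample failure).** *Under the conditions of Theorem 2, let $\hat\omega$ be any portfolio depending on the sample, and possibly on the true distribution. If $|\widehat{SR}(\hat\omega)|\to\infty$ in probability, then $SR(\hat\omega)/\sqrt\theta\to0$ in probability.*

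**Proposition 1 (In-sample explosion).**

*(a) Under Assumption 1, if $N<T$, then*
$$\mathbb E\,\frac1{1+\hat\theta_s}\le1-\frac NT .$$

*(b) Under the conditions of Theorem 2, $\hat\theta_s\to\infty$ in probability.*

Part (a) remains valid when $\mu=0$, and it is an equality for every distribution symmetric about the origin. In this sense no market looks less attractive in sample than pure noise.

### 3.3 Scenario 3: the best possible inductive bias

For $N\ge T$, the interpolating portfolios span a space of dimension $N-T+1$, and an inductive bias selects one of them. We bound all inductive biases at once by letting a clairvoyant make the selection.

**Theorem 4 (Fourth-root law).** *Under Assumptions 1 and 2, if $N\ge T$, then*
$$\mathbb E\sup_{\omega\in\ker\hat\Sigma}SR(\omega)^4\le(1+\sqrt\kappa)^2\,\frac{N-T+1}{T+1}\,\theta^2 .$$

**Proposition 2 (Sharpness).** *Let $T\le N<2T$, $\theta>0$ and $\bar\kappa>3$. There is a market with a density, clairvoyant Sharpe ratio $\sqrt\theta$ and $\kappa\le\bar\kappa$ in which*
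$$\mathbb E\max\{SR(\hat\omega_0),0\}^4\ge\frac{\theta^2}{81}\min\Big\{1,\ (\bar\kappa-3)\frac{N-T+1}{2T}\Big\}.$$

For $\bar\kappa\ge4$ and $T\le N<2T$, these results determine the extreme case up to an absolute constant, jointly in $N$, $T$, $\theta$ and $\bar\kappa$.

For comparison, under Gaussian returns $\Sigma^{1/2}\ker\hat\Sigma$ is a uniformly random subspace, so $\mathbb E\sup SR^2=\theta(N-T+1)/N$. Other markets can therefore recover faster than the square-root law allows. Even so, an interpolating portfolio needs $N-T+1$ to be at least of order $T/\kappa$ to capture a fixed share of the clairvoyant Sharpe ratio.

## 4 Explanation: Antisymmetry and Unobserved Risks

### 4.1 Antisymmetry

Take $N=T$. The sample lies on exactly one affine hyperplane, whose normal is the interpolating portfolio. That portfolio's next return, minus its constant in-sample return, is proportional to the determinant with rows $(1,r_1),\dots,(1,r_T),(1,r)$.

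Exchanging two observations reverses the sign of this determinant and leaves their joint distribution unchanged. As a result, the conditional probability $p$ of beating the in-sample return satisfies
$$\mathbb E(2p-1)^2\le\frac1{T+1}.$$
This is a special case of (A.5) below.

Balanced signs are not enough, since gains could be larger than losses. However, the sign of the determinant times any imaginary power of its modulus is still antisymmetric. Superposing these powers shows that gains and losses balance at every scale. This argument needs no information about the size of the determinant, which is why no random-matrix model enters.

### 4.2 Unobserved risks

The fourth root comes from risks that do not appear in the sample. Consider $k=N-T+1$ insurance contracts, each with a claim probability of order $1/T$. A fixed fraction of them have no claim in the sample. They look riskless, and selling them also earns a true premium. Goetzmann et al. (2007) discuss related ways in which option-like payoffs inflate Sharpe ratios.

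If these contracts carry a share $\gamma$ of $\theta$, they add about $\gamma^2T/k$ to the kurtosis of the tangency portfolio. Hence $\gamma$ can be of order $\sqrt{\kappa k/T}$. Theorem 4 says that no market does better, up to a constant.

## 5 Conclusion and Future Work

The valley between the two ascents follows from i.i.d. sampling, general position and one fourth moment. Factor structure cannot remove it, and neither can any choice among interpolating portfolios. Its shape does depend on the market, and the fourth-root law is the fastest possible recovery for those portfolios.

Our results for the pseudoinverse portfolio are less complete than those for interpolators. Theorem 2 gives no rate, and we do not claim that the exponent in Theorem 1 is optimal. We also do not know whether Theorem 2 needs Assumption 3 outside the window covered by Theorem 1. Serially dependent returns are another open case, since every proof here uses independence over time.

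---

# Supplementary Material

## A Proofs

### A.1 Notation and lemmas

We write $\mathbb E_r$ for expectation over a fresh return $r$ with the sample held fixed. For functions of $r$, put $\langle\phi,f\rangle=\mathbb E_r[\phi f]$ and $\|\phi\|^2=\langle\phi,\phi\rangle$. Euclidean norms are written $|\cdot|$.

Let $x=(1,\Sigma^{-1/2}(r-\mu))\in\mathbb R^{N+1}$, so that $\mathbb E\,xx^\top=I$. Every affine function of $r$ has the form $\phi=\beta^\top x$, with $\|\phi\|=|\beta|$. Throughout, $f$ denotes either $1$ or $g$, and $b_f=\mathbb E[fx]$.

By Assumption 1, $f\ne0$ almost surely. Also almost surely, any $N$ of the $r_t$ are linearly independent, as are any $N+1$ of the $x_t$.

We use two elementary identities. The first is
$$\min_{c\in\mathbb R}|\mathbf 1-cR\omega|^2=\frac{T}{1+\widehat{SR}(\omega)^2}.\tag{A.1}$$
For the second, let $\nu(ds)=ds/(2\cosh(\pi s/2))$. This is a probability measure with characteristic function $1/\cosh$. Hence
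$$\chi(u):=\frac u{1+u^2}=\frac{\operatorname{sgn}u}2\int|u|^{\mathrm is}\,\nu(ds),\qquad|\chi|\le\frac12.\tag{A.2}$$

**Lemma 1.** *If $\phi=c-\omega^\top r$ with $\omega\ne0$, then*
$$\frac{SR(\omega)^2}\theta\le\frac{\langle\phi,g\rangle^2+\langle\phi,1\rangle^2}{\|\phi\|^2}.$$

*Proof.* Normalize $\|\phi\|=1$, and put $a=\langle\phi,g\rangle^2$ and $b=\langle\phi,1\rangle^2$. Then $a=(\omega^\top\mu)^2/\theta$ and $1-b=\omega^\top\Sigma\omega$. Since $g$ and $1$ are orthonormal, $a+b\le1$. This implies $a/(1-b)\le a+b$. ∎

**Block inversion.** Let $y_t\in\mathbb R^D$ be i.i.d. vectors forming the rows of $Y$, and let $\lambda\ge0$. For an index set $S$, define
$$K_S=\lambda I+Y_SY_S^\top,\quad\Delta_S=\det K_S,\quad A_S=I-Y_S^\top K_S^{-1}Y_S,\quad\ell_S(y)^2=\lambda+y^\top A_Sy .$$
We drop $S$ when it contains all indices, and write $-j$ for all indices but $j$.

If $\lambda>0$, then $A_S=(I+Y_S^\top Y_S/\lambda)^{-1}$. If $\lambda=0$, then $A_S$ is the projection onto $\ker Y_S$. In both cases $0\preceq A_S\preceq I$.

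Whenever the inverses exist, Schur complements give $\Delta_{S\cup\{j\}}=\Delta_S\,\ell_S(y_j)^2$ and, for any vector $b$,
$$(K^{-1})_{jj}=\ell_{-j}(y_j)^{-2},\qquad(K^{-1}b)_j=(K^{-1})_{jj}\big(b_j-y_j^\top Y_{-j}^\top K_{-j}^{-1}b_{-j}\big).\tag{A.3}$$
If $S$ omits exactly the two indices $j$ and $l$, and $C=y_j^\top A_Sy_l$, they give
$$\operatorname{adj}(K)_{jl}=-\Delta_S\,C,\qquad\det K=\Delta_S\big(\ell_S(y_j)^2\ell_S(y_l)^2-C^2\big).\tag{A.4}$$
For $\lambda>0$ we put $Q=\lambda K^{-1}$, so that $0\preceq Q\preceq I$. With $T$ rows, $\operatorname{tr}A=D-T+\operatorname{tr}Q$.

**Lemma 2.** *Let $Y$ have $T$ rows.*

*(a) For every $\lambda>0$, $\mathbb E\,\mathbf 1^\top Q\mathbf 1\le\mathbb E\operatorname{tr}Q$.*

*(b) Suppose that $Y$ has full rank almost surely and $D/T\to1$. Fix $\varepsilon\in(0,1/2)$. For large $T$ there is a deterministic $\lambda>0$ with $\mathbb E\operatorname{tr}Q=\varepsilon T$. For this $\lambda$, with probability tending to one, at least $\varepsilon T/3$ indices satisfy $Q_{jj}\ge\varepsilon/2$.*

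*Proof.* (a) For $j\neq l$, (A.4) gives
$$Q_{jl}=-\lambda\sum_{m\ge0}\frac{(y_j^\top A_Sy_l)^{2m+1}}{(\ell_S(y_j)\ell_S(y_l))^{2m+2}}.$$
All terms have the same sign and $|Q_{jl}|\le1$, so we may integrate term by term. Given the rows in $S$, the $m$th summand has expectation
$$\big|\mathbb E_y\big[(A_S^{1/2}y)^{\otimes(2m+1)}\ell_S(y)^{-2m-2}\big]\big|^2\ge0 .$$
Hence $\mathbb E\,Q_{jl}\le0$.

(b) As $\lambda$ ranges over $(0,\infty)$, $\mathbb E\operatorname{tr}Q$ increases continuously from $(T-D)_+$ to $T$. This gives the required $\lambda$.

Adding a row $y$ lowers $\operatorname{tr}A$ by $y^\top A^2y/(\lambda+y^\top Ay)\in[0,1]$. So replacing one row changes $\operatorname{tr}Q$ by at most 1, and the Efron–Stein inequality gives $\operatorname{Var}(\operatorname{tr}Q)\le T$. The claim follows because $\operatorname{tr}Q\le\varepsilon T/2+\#\{j:Q_{jj}\ge\varepsilon/2\}$. ∎

**Lemma 3.** *Take $y_t=x_t$ for $t\le T$. Suppose that $\lambda>0$, or that $\lambda=0$ and $N\ge T$. Then*
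$$\mathbb E\,\frac{(b_f^\top Ab_f)^2}{\lambda+\operatorname{tr}A}\le\frac{\mathbb Ef^4}{T+1}.$$

*Proof.* **Step 1: antisymmetry.** For real $s$, put $F=f|f|^{1-\mathrm is}$ and
$$W_s(r)=F(r)\,\ell(x)^{-1+\mathrm is}A^{1/2}x .$$
Note that $|W_s|\le f^2$. We claim that
$$\mathbb E\,\big|\mathbb E_rW_s\big|^2\le\frac{\mathbb Ef^4}{T+1}.\tag{A.5}$$

Enlarge the sample to $n=T+2$ points. Its matrix $K$ is positive semidefinite, and therefore so is $\operatorname{adj}(K)$. Each $\Delta_{-j}$ is positive almost surely. With $c_j=F(r_j)\Delta_{-j}^{-(1+\mathrm is)/2}$, we have
$$\sum_{j,l}c_j\bar c_l\operatorname{adj}(K)_{jl}\ge0 .$$
The $j$th diagonal term equals $f(r_j)^4$.

For $j\ne l$, let $S$ be the other $T$ indices. Then $\Delta_{-j}=\Delta_S\,\ell_S(x_l)^2$ and $\Delta_{-l}=\Delta_S\,\ell_S(x_j)^2$. By (A.4), the $(j,l)$ term equals $-W_s(r_j)^\top\overline{W_s(r_l)}$, where $W_s$ is built from the sample $S$. Its conditional expectation given that sample is $-|\mathbb E_rW_s|^2$. Thus
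$$n\,\mathbb Ef^4-n(n-1)\,\mathbb E|\mathbb E_rW_s|^2\ge0,$$
which is (A.5). By Jensen's inequality, $\xi=\int|\mathbb E_rW_s|\,\nu(ds)$ satisfies $\mathbb E\xi^2\le\mathbb Ef^4/(T+1)$.

**Step 2: magnitudes.** Fix the original sample and $\Lambda>0$, and put $u=\ell(x)/(\Lambda|f|)$. Split
$$A^{1/2}b_f=\mathbb E_r\Big[\frac{f}{1+u^2}A^{1/2}x\Big]+A^{1/2}\,\mathbb E_r\Big[\frac{fu^2}{1+u^2}\,x\Big].$$
By (A.2), the first term equals
$$\Lambda\,\mathbb E_r\big[f|f|\chi(u)A^{1/2}x/\ell(x)\big]=\frac\Lambda2\int\Lambda^{-\mathrm is}\,\mathbb E_rW_s\,\nu(ds),$$
so its norm is at most $\Lambda\xi/2$. By Bessel's inequality and $A\preceq I$, the second term has norm at most
$$\Big\|\frac{fu^2}{1+u^2}\Big\|=\frac{\|\ell\,\chi(u)\|}\Lambda\le\frac{\sqrt{\lambda+\operatorname{tr}A}}{2\Lambda}.$$
Minimizing the sum over $\Lambda$ gives $b_f^\top Ab_f\le\xi\sqrt{\lambda+\operatorname{tr}A}$. The lemma follows from the bound on $\mathbb E\xi^2$. ∎

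### A.2 Proof of Theorem 1

Use $n=T+1$ observations, and in this subsection let $R$ have $n$ rows. Then $\ker R^\top$ has dimension $d\ge2$.

Let $\omega_j$ be the least-squares coefficient of $\mathbf 1$ on $R_{-j}$, and put $\phi_j=1-\omega_j^\top r$. By the Sherman–Morrison formula, $\omega_j$ is a positive multiple of the pseudoinverse portfolio computed from $R_{-j}$. By Lemma 1, it suffices to prove
$$\mathbb E\frac{|\langle\phi_j,f\rangle|}{\|\phi_j\|}\le3d\,n^{-1/(4d)}(\mathbb Ef^4)^{1/4}.\tag{A.6}$$
We may assume $n^{1/d}\ge2e$, since otherwise the right side exceeds one.

Write $f_j=f(r_j)$ and
$$z_j=\operatorname{sgn}\langle\phi_j,f\rangle\,\frac{\phi_j(r_j)}{\|\phi_j\|},$$
taking the sign to be $1$ at zero. Then $\mathbb Ez_j^2=1$, and the left side of (A.6) equals $\mathbb E\,\frac1n\sum_jf_jz_j$.

Let $v$ be the projection of $\mathbf 1$ onto $\ker R^\top$. The leave-one-out formula for least squares reads
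$$\phi_j(r_j)=\frac{v_j}{1-r_j^\top(R^\top R)^{-1}r_j}=v_j\,\frac{\det R^\top R}{\det R_{-j}^\top R_{-j}}.$$
Hence $z_j=\det(R^\top R)\,h_jv_j$, where $h_j$ is one fixed symmetric function evaluated at the observations other than $j$. By Assumption 1, $v_j\neq0$ almost surely.

**Step 1: minimal dependencies are balanced.** Let $J$ be a set of $d-1$ indices. The vectors of $\ker R^\top$ that vanish on $J$ form a line. It is spanned by the vector $a^J$ whose entries outside $J$ are the signed maximal minors of $R_{J^c}$.

Put $\psi(u)=\operatorname{sgn}(u)|u|^{\mathrm is}$ and $F=f|f|^{1-\mathrm is}$. For $j\notin J$, let $\zeta_j=F(r_j)\psi(h_ja^J_j)$.

Fix distinct $j,l\notin J$ and condition on all other observations. Then $h_j=H(r_l)$ and $h_l=H(r_j)$ for a single function $H$. Antisymmetry of determinants gives $a^J_j=L(r_l)$ and $a^J_l=-L(r_j)$ for a single linear form $L$. Therefore
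$$\zeta_j\bar\zeta_l=-G(r_j)\overline{G(r_l)},\qquad G=F\cdot\overline{\psi(HL)} .$$
So $\mathbb E\,\zeta_j\bar\zeta_l\le0$, and $\mathbb E|\frac1n\sum_{j\notin J}\zeta_j|^2\le\mathbb Ef^4/n$.

Define $\xi_J=\int|\frac1n\sum_{j\notin J}\zeta_j|\,\nu(ds)$. By (A.2),
$$\sup_{c\in\mathbb R}\Big|\frac1n\sum_jf_j|f_j|\,\chi\Big(\frac{c\,h_ja^J_j}{|f_j|}\Big)\Big|\le\frac{\xi_J}2,\qquad\mathbb E\xi_J^2\le\frac{\mathbb Ef^4}n.\tag{A.7}$$

**Step 2: splitting $z$ without large cancellation.** We combine a maximum-volume basis, as in Awerbuch and Kleinberg (2008), with the sampling argument of Gärtner and Welzl (2001).

Let $q_1,\dots,q_n\in\mathbb R^d$ be the rows of a matrix whose columns form a basis of $\ker R^\top$. A nonzero vector of $\ker R^\top$ has at most $d-1$ zero entries, so any $d$ of the $q_j$ are independent. Put $p_j=q_j/v_j$. For an index set $\mathcal P$, let $I(\mathcal P)$ be a $d$-subset maximizing $|\det(p_i)_{i\in I}|$, with ties broken by a fixed rule.

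Set $m+1=\lfloor dn^{1/d}/e\rfloor\ge2d$ and $\alpha=d/(m+1)$. Then
$$\alpha\le2e\,n^{-1/d},\qquad m+1\le\binom{m+1}d\le n,\qquad\binom m{d-1}=\alpha\binom{m+1}{d}\le\alpha n .$$
Draw a uniform $m$-subset $\mathcal P$ independently of the data, and let $I=I(\mathcal P)$. Expand $p_j=\sum_{i\in I}\beta_{ji}p_i$ and put $z_{ji}=z_j\beta_{ji}$. This decomposition has three properties.

1. We have $\sum_iz_{ji}=z_j$. Indeed, $v\in\ker R^\top$, so some linear form takes the value 1 at every $p_j$. Hence $\sum_i\beta_{ji}=1$.

2. We have $z_{ji}=c_i\,h_j\,a_j^{I\setminus\{i\}}$ for scalars $c_i$ not depending on $j$. Indeed, $v_j\beta_{ji}$ is a linear function of $q_j$. So $(v_j\beta_{ji})_j$ lies in $\ker R^\top$, and it vanishes on $I\setminus\{i\}$.

3. Call $j$ *bad* if $j\notin\mathcal P$ and $j\in I(\mathcal P\cup\{j\})$. If $j$ is not bad, then $I$ has maximal volume within $\mathcal P\cup\{j\}$, and Cramer's rule gives $|z_{ji}|\le|z_j|$. A uniformly chosen $j$ is bad with probability at most $\alpha$. This is because, given the data, the event $j\notin\mathcal P$ and the set $\mathcal P\cup\{j\}$, the index $j$ is uniform in that set.

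**Step 3: conclusion.** Fix $\Lambda>0$ and set
$$s_j=\Lambda\sum_{i\in I}f_j|f_j|\,\chi(u_{ji}),\qquad u_{ji}=\frac{z_{ji}}{\Lambda|f_j|}.$$
By property 2, (A.7) and the Cauchy–Schwarz inequality,
$$\mathbb E\Big|\frac1n\sum_js_j\Big|\le\frac\Lambda2\Big(d\;\mathbb E\sum_{J\subset\mathcal P,\,|J|=d-1}\xi_J^2\Big)^{1/2}\le\frac\Lambda2\sqrt{d\alpha\,\mathbb Ef^4}.$$
If $j$ is not bad, properties 1 and 3 give
$$|f_jz_j-s_j|\le\sum_{i\in I}\frac{z_{ji}^2}\Lambda|\chi(u_{ji})|\le\frac{d\,z_j^2}{2\Lambda}.$$
If $j$ is bad, then
$$|f_jz_j-s_j|\le|f_jz_j|+\frac{d\Lambda f_j^2}2\le\frac{z_j^2}{2\Lambda}+\frac{(d+1)\Lambda f_j^2}2 .$$
By Cauchy–Schwarz, $\mathbb E\frac1n\sum_jf_j^2\,1\{j\text{ bad}\}\le\sqrt{\alpha\,\mathbb Ef^4}$. Since $d+1+\sqrt d\le3d$, we obtain
$$\mathbb E\,\frac1n\sum_jf_jz_j\le\frac d{2\Lambda}+\frac{3d\Lambda}2\sqrt{\alpha\,\mathbb Ef^4}.$$
The minimum over $\Lambda$ is $\sqrt3\,d\,(\alpha\,\mathbb Ef^4)^{1/4}$. This proves (A.6), because $\sqrt3\,(2e)^{1/4}<3$. ∎

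### A.3 Proofs of Theorem 3, Proposition 1 and Theorem 2

**Proof of Theorem 3.** Fix $\varepsilon\in(0,1/2)$. Apply Lemma 2(b) to the matrix $X$ with rows $x_t$, and let $\lambda$, $Q$ and $A$ be the resulting quantities.

By (A.3) and Jensen's inequality, $\varepsilon=\mathbb EQ_{jj}\ge\lambda/(\lambda+N+1)$. So $\lambda\le2\varepsilon(N+1)$, and $\mathbb E[\lambda+\operatorname{tr}A]\le4\varepsilon T$ for large $T$. Lemma 3 and Cauchy–Schwarz then give
$$\mathbb E\,b_f^\top Ab_f\le2\sqrt{\varepsilon\,\mathbb Ef^4}.\tag{A.8}$$

**Step 1: fitting the constant is costly.** Define
$$\mathcal L=\min_{\phi=1-\omega^\top r}\Big\{\sum_t\phi(r_t)^2+\lambda\|\phi\|^2\Big\}.$$
We show that $T/\mathcal L$ is bounded in probability.

Let $y=(\mathbb E\,rr^\top)^{-1/2}r$. Its coordinates are orthonormal affine functions, so $YY^\top\preceq XX^\top$. Therefore $Q'=\lambda(\lambda I+YY^\top)^{-1}\succeq Q$.

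Let $\phi_0$ be the part of the constant function 1 that is orthogonal to all portfolio returns, and put $b_t=\phi_0(r_t)$. Each $\phi=1-\omega^\top r$ can be written as $\phi_0-w^\top y$, with $\|\phi\|\ge|w|$. Hence
$$\mathcal L\ge\min_w\{|b-Yw|^2+\lambda|w|^2\}=b^\top Q'b\ge|Q'b|^2\ge\sum_jQ_{jj}^2\,(1-\omega_j^\top r_j)^2 .$$
The last step uses (A.3), and each $\omega_j$ is a portfolio independent of $r_j$.

By Assumption 3 and Markov's inequality, the probability that more than $\varepsilon T/6$ indices satisfy $|1-\omega_j^\top r_j|\le\delta$ is at most $6\eta(\delta)/\varepsilon$. Together with Lemma 2(b), this gives
$$\mathbb P\big(\mathcal L<\varepsilon^3\delta^2T/24\big)\le6\eta(\delta)/\varepsilon+o(1)$$
for every $\delta>0$, which proves the claim.

**Step 2: conclusion.** Let $\phi=1-c\,\hat\omega^\top r=\beta^\top x$, where $c$ attains the minimum in (A.1). By hypothesis, $\sum_t\phi(r_t)^2=o_p(T)$. So, with probability tending to one, $c\ne0$ and $\sum_t\phi(r_t)^2\le\mathcal L/2$.

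On this event $\sum_t\phi(r_t)^2\le\lambda\|\phi\|^2$, which means $\beta^\top A^{-1}\beta\le2|\beta|^2$. Cauchy–Schwarz gives $\langle\phi,f\rangle^2\le2\|\phi\|^2\,b_f^\top Ab_f$. By Lemma 1, (A.8) and the bound $SR^2\le\theta$,
$$\limsup_{T\to\infty}\ \mathbb E\,\frac{SR(\hat\omega)^2}\theta\le4\sqrt\varepsilon\,\Big(1+\sup_T\sqrt\kappa\Big).$$
Let $\varepsilon\downarrow0$. ∎

**Proof of Proposition 1(a).** Apply Lemma 2(a) with $y_t=r_t$ and let $\lambda\downarrow0$. Then $Q$ converges boundedly to the projection onto $\ker R^\top$, which has trace $T-N$. By (A.1), $\mathbf 1^\top Q\mathbf 1$ converges to $T/(1+\hat\theta_s)$. This proves the inequality.

For $j\neq l$, replacing $r_j$ by $-r_j$ reverses the sign of $Q_{jl}$. Equality therefore holds for symmetric distributions. ∎

**Proof of Proposition 1(b).** By part (a), we may assume $N\ge T$. Put $k=N-T+1$ and $\Omega=(RR^\top)^{-1}$.

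**Step 1: a formula for $\hat\theta_s$.** Let $a=\Omega\mathbf 1/(\mathbf 1^\top\Omega\mathbf 1)$. Since $RR^\top a$ is a multiple of $\mathbf 1$, we have $R^\top a\in\ker\hat\Sigma$.

Let $R_c$ be the column-centered data matrix, whose column space is $\mathbf 1^\perp$. The vector $\mathbf 1/T-a$ lies in $\mathbf 1^\perp$, and $\hat\mu-R^\top a=R_c^\top(\mathbf 1/T-a)$. Since $\hat\Sigma=R_c^\top R_c/T$,
$$\hat\theta_s=T\,|\mathbf 1/T-a|^2=T|a|^2-1 .$$

Fix $\varepsilon\in(0,1/2)$ and choose $\lambda$ from Lemma 2(b), now with $y_t=r_t$. The identity $\Omega=\Omega Q+Q/\lambda$ gives
$$\frac1{\sqrt{1+\hat\theta_s}}=\frac{\mathbf 1^\top\Omega\mathbf 1}{\sqrt T\,|\Omega\mathbf 1|}\le\sqrt{\frac{\mathbf 1^\top Q\mathbf 1}T}+\frac{\sqrt T}{\lambda|\Omega\mathbf 1|}.\tag{A.9}$$
By Lemma 2(a), the first term on the right has second moment at most $\varepsilon$. Since $\varepsilon$ is arbitrary, it suffices to show that the second term tends to zero in probability.

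**Step 2: many $\lambda\Omega_{jj}$ are large.** We claim that
$$\mathbb E\,\frac{Q_{jj}^2}{\lambda\Omega_{jj}}\le\sqrt{k/T}.\tag{A.10}$$
Let $S$ index the $T-1$ observations other than $j$. Let $P$ be the projection onto $\ker R_S$, which has rank $k$. Define
$$q(r)=\frac{\lambda}{\ell_S(r)^2},\qquad M=\frac1\lambda\,\mathbb E_r\big[q(r)^2A_S^{1/2}rr^\top A_S^{1/2}\big].$$
By (A.3), $Q_{jj}=q(r_j)$ and $1/\Omega_{jj}=|Pr_j|^2$. Since $A_S^{1/2}P=P$, the left side of (A.10) equals $\mathbb E\operatorname{tr}(PM)$. This is at most $(k\,\mathbb E\operatorname{tr}M^2)^{1/2}$.

Add one more observation $r_l$, and let $\tilde Q$ be the matrix $Q$ for all $T+1$ observations. By (A.4),
$$|\tilde Q_{jl}|\ge q(r_j)\,q(r_l)\,|r_j^\top A_Sr_l|/\lambda,$$
so $\mathbb E\operatorname{tr}M^2\le\mathbb E\tilde Q_{jl}^2$. Each row of $\tilde Q$ has norm at most one, so exchangeability gives $\mathbb E\tilde Q_{jl}^2\le1/T$. This proves (A.10).

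**Step 3: conclusion.** Put $\delta=(k/T)^{1/8}$, which tends to zero. By (A.10) and Markov's inequality,
$$\mathbb P\big(Q_{jj}\ge\varepsilon/2,\ \lambda\Omega_{jj}\le\delta^{-2}\big)\le4\delta^2/\varepsilon^2 .$$
By (A.3), $(\Omega\mathbf 1)_j=\Omega_{jj}(1-\omega_j^\top r_j)$ for a portfolio $\omega_j$ independent of $r_j$. The last factor exceeds $\delta$ in modulus except with probability at most $\eta(\delta)$.

These two exceptional events occur for only $o_p(T)$ indices. By Lemma 2(b), with probability tending to one, at least $\varepsilon T/4$ indices satisfy $\lambda|(\Omega\mathbf 1)_j|\ge1/\delta$. The second term in (A.9) is then at most $2\delta/\sqrt\varepsilon$, which tends to zero. ∎

**Proof of Theorem 2.** By Proposition 1(b), $\widehat{SR}(\hat\omega_+)^2=\hat\theta_s\to\infty$ in probability. Apply Theorem 3. ∎

### A.4 Proof of Theorem 4

Use Lemma 3 with $\lambda=0$. Then $A$ is the projection onto $\ker X$, and $\operatorname{tr}A=N-T+1$.

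If $\omega$ is interpolating, the function $\phi=\omega^\top\hat\mu-\omega^\top r=\beta^\top x$ vanishes on the sample, so $A\beta=\beta$. Hence $\langle\phi,f\rangle^2\le\|\phi\|^2\,b_f^\top Ab_f$. Lemma 1 gives
$$\sup_{\omega\in\ker\hat\Sigma}\frac{SR(\omega)^2}\theta\le b_g^\top Ab_g+b_1^\top Ab_1 .$$
By Lemma 3 and Minkowski's inequality, the right side has $L^2$ norm at most $(\sqrt\kappa+1)\sqrt{(N-T+1)/(T+1)}$. ∎

### A.5 Proofs of Proposition 2 and Remark 1

**The market.** Put
$$k=N-T+1,\qquad p=\frac1{2T},\qquad\gamma=\min\big\{1,\sqrt{(\bar\kappa-3)kp}\big\}.$$
Note that $kp\le1/2$. In each period, let $E_1,\dots,E_k$ be disjoint claim events of probability $p$. Let $\zeta\in\mathbb R^k$ and $\zeta'\in\mathbb R^{T-1}$ be standard normal vectors, independent of each other and of the claims.

For $\tau>0$, the first $k$ assets are contracts with returns $c-1_{E_i}+\tau^2\zeta_i$. The other $T-1$ assets have returns $\tau(m+\zeta')$, where $|m|^2=(1-\gamma)\theta$. Choose $c>p$, depending continuously on $\tau$, so that
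$$\frac{k(c-p)^2}{p(1-kp)+\tau^4}=\gamma\theta .$$
The vector $\mathbf 1$ is an eigenvector of the covariance matrix of the contracts, with eigenvalue $p(1-kp)+\tau^4$. So the left side is their maximal squared Sharpe ratio, attained by equal weights. The two blocks are independent, and the whole market therefore has clairvoyant Sharpe ratio $\sqrt\theta$.

The variable $g$ is the sum of a normal variable and an independent multiple of a centered Bernoulli$(kp)$ variable. The latter part has variance at most $\gamma$. A standardized Bernoulli$(kp)$ variable has fourth cumulant $\{kp(1-kp)\}^{-1}-6\le1/(kp)$. Hence $\kappa\le3+\gamma^2/(kp)\le\bar\kappa$.

**The interpolator.** Let $U$ count the contracts with no claim in the sample. Let $\mathcal A$ be the event that period 1 has no claim. Work on $\mathcal A\cap\{U\ge1\}$, and let $w$ put weight $1/(cU)$ on each contract with no claim.

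Write $R=[B+\tau^2Z,\ \tau G]$, where $B$ holds the noiseless contract returns. Then $Bw=\mathbf 1$, and $[\mathbf 1,G]$ is almost surely invertible. As $\tau\to0$, the system
$$s(\mathbf 1+\tau^2Zw)+Gy=\mathbf 1$$
therefore has a solution with $s=1+O(\tau^2)$ and $y=O(\tau^2)$. The portfolio $(sw,y/\tau)$ solves $R\omega=\mathbf 1$, so $|\hat\omega_0|\le|w|+o(1)$.

From now on, evaluate $c$, $B$ and $w$ at $\tau=0$. Any limit point $(w',w'')$ of $\hat\omega_0$ satisfies $Bw'=\mathbf 1$. Period 1 forces $\sum_iw'_i=1/c$, and each claim forces the corresponding weight to vanish. The unique shortest such vector is $(w,0)$, so $\hat\omega_0\to(w,0)$. Consequently $SR(\hat\omega_0)$ has a positive limit, whose square is
$$\frac{U(c-p)^2}{p(1-Up)}\ge\frac{\gamma\theta\,U}{2k}.$$

We have $\mathbb E[U1_{\mathcal A}]=k(1-kp)(1-p)^{T-1}\ge k/4$. By Fatou's lemma, $\mathbb E\max\{SR(\hat\omega_0),0\}^2\ge\gamma\theta/9$ for small enough $\tau$. Jensen's inequality then gives Proposition 2. ∎

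**Remark 1.** Take one contract with $\gamma=1$, and add $N-1$ independent standard normal assets. As above, $\kappa\le3+2T$.

With probability at least $1/2$, no claim occurs in the sample. On that event, as $\tau\to0$, $R$ converges to a matrix of full column rank whose first column is $c\mathbf 1$. The least-squares portfolio, which is a positive multiple of $\hat\omega_+$, then converges to a long position in the contract alone. Its Sharpe ratio tends to $\sqrt\theta$, and a small enough $\tau$ gives the claim. ∎
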